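# Coupled Medians and the Limits of Characterizing Unanimous Strategyproof Mechanisms for Connecting Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An obstacle cuts a line into two regions, and a planner reconnects them by a pathway chosen from the reported locations of $n$ agents. Chan, Lin, Qin and Wang state that the anonymous strategyproof mechanisms for this problem are the two-dimensional generalized medians. We show that this is false and study how far it can be repaired. We consider deterministic mechanisms, with both regions occupied and pathway cost factor $0<k<1$. A mechanism is *unanimous* if it joins the two reported points whenever each region reports a single point.

Every unanimous, efficient, strategyproof mechanism induces two median equations. The phantoms for each endpoint are functions of the other endpoint, with slopes in $[-1,\frac{1+k}{1-k}]$. The pathway always has the length of a solution. It is itself a solution if the mechanism is continuous or group strategyproof, or if solutions are always unique. Conversely, every such system with unique solutions defines a group strategyproof mechanism.

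Two constructions limit further improvement. A strategyproof mechanism can violate its equations. Also, with at least two agents per region, specifying the choice among solutions to accuracy $\varepsilon$ can require $\Omega(\varepsilon^{-(n-2)})$ bits for fixed $n$. Finally, if agents may also misreport their region, exactly one unanimous mechanism is strategyproof.

## 1 Introduction

When a flood or a closed bridge cuts a road, the residents on both sides need a new crossing. The planner has to ask where they live, and they may lie to bring the crossing closer. Chan, Lin, Qin and Wang [4] model the road as $[0,1]$ and the crossing as a pathway $(a,b)$ over the obstacle. They give an optimal mechanism for the social cost and approximation bounds for the maximum cost.

They also state a characterization: a mechanism is anonymous and strategyproof exactly when it chooses $a$ and $b$ by two independent generalized medians [4, Corollary 1]. Their argument applies a theorem of Barberà, Gul and Stacchetti [1], which concerns mechanisms that are strategyproof for *all* multi-dimensional single-peaked preferences. In the pathway problem, each agent has only a one-parameter family of preferences, and more mechanisms are strategyproof.

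For example, take two agents at $x_1,x_2$ on the left and one at $y$ on the right, and return
$$b=y,\qquad a=\operatorname{med}(x_1,x_2,1-y).$$
This rule is anonymous and group strategyproof (Example 1). Its left endpoint depends on $y$, although the right agent's favorite left endpoint is always $0$. Hence it is not a two-dimensional generalized median. Our goal is to find out how much median structure strategyproofness does force.

### 1.1 Our Contribution

All results are for deterministic mechanisms, with $0<k<1$ and both regions occupied.

We first introduce *coupled medians*, in which the phantoms of each endpoint move with the other endpoint at a bounded rate. If the resulting two equations always have a unique solution, returning it is group strategyproof (Theorem 1).

Our main result is a converse, which assumes neither anonymity nor continuity (Theorem 2). Every unanimous, efficient, strategyproof mechanism induces such equations, and its pathway has the length of one of their solutions. The pathway is itself a solution if the mechanism is group strategyproof, or if its length is continuous, or if solutions are always unique. In the last case the equations determine the mechanism.

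We then show what goes wrong when solutions are not unique. For fixed $n$ and at least two agents per region, one system of equations supports $2^{\Omega(\varepsilon^{-(n-2)})}$ anonymous, Lipschitz, group strategyproof mechanisms that are pairwise $\varepsilon$ apart (Theorem 3). A four-agent example shows that the conclusion "has the length of a solution" cannot in general be strengthened to "is a solution" (Theorem 4).

Finally, we let agents misreport their region. The mechanism TwoExtreme of [4] is then the only unanimous strategyproof mechanism (Theorem 5). For $n\ge3$, its maximum-cost bound is therefore optimal in this class at every obstacle position.

Unanimity is a real restriction. It excludes TwoExtremeRestrict of [4], and it excludes the social-cost optimum when the two populations are very unequal. We do not change the approximation bounds for unrestricted strategyproof mechanisms.

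**Organization.** Section 2 gives the model and Section 3 the characterization. Section 4 shows its limits, and Section 5 treats private regions.

### 1.2 Related Works

**Pathways and bridges.** The model of [4] belongs to approximate mechanism design without money [13]. Subsequent work bounds approximation ratios in related bridge-location models [7, 14]. We know of no earlier correction of the characterization in [4].

**Median characterizations.** Generalized medians and their max–min form are due to Moulin [12]. Border and Jordan [2] study uncompromising rules, and Lemma 1(b) is a weak form of their property. Lemma 1(a) is the partial group strategyproofness of Lu et al. [10]. The derivation of a max–min formula from clipping identities in Lemma 4 is known for Sugeno integrals [11].

**Interacting coordinates.** Moving phantoms appear in budget aggregation [6], and simultaneous median conditions appear in strategyproof regression [5]. Gomes et al. [8] use an extra output dimension to deter manipulation. In suitable coordinates our costs are an additive analogue of Leontief utilities, for which Brandt et al. [3] obtain a group strategyproof budget rule. Section 4 uses bossiness [15], meaning that an agent changes the costs of others without changing their own.

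## 2 Model

The obstacle is $[o,o+L]$. Put $A=o$ and $B=1-o-L$. We measure each position from the outer end of its region. Thus a left agent $i\in N_1$ has location $x_i\in[0,A)$, and a right agent $j\in N_2$ has location $z_j\in[0,B)$. The pathway $(a,b)$ is written as
$$(u,v)=(a,1-b)\in[0,A)\times[0,B).$$
Until Section 5, the sets $N_1,N_2$ are fixed, with sizes $n_1,n_2\ge1$ and $n=n_1+n_2$.

Let $\rho=\frac{1+k}{1-k}$. For a pathway $(u,v)$, define
$$p=(1+k)u-(1-k)v,\qquad q=(1+k)v-(1-k)u,\qquad t=u+v,\qquad s=(1-k)t.$$
Then
$$p+s=2u,\qquad q+s=2v,\qquad p+q=2kt. \tag{1}$$
The length of the pathway is $k(1-t)$. The costs of a left agent at $x$ and a right agent at $z$ are, as in [4],
$$\begin{aligned}|x-u|+k(1-t)+v&=k+\max(x-p,\ s-x),\\ |z-v|+k(1-t)+u&=k+\max(z-q,\ s-z).\end{aligned}\tag{2}$$
The left maximum equals $x-p$ if $x\ge u$, and $s-x$ if $x\le u$. We omit the constant $k$ when comparing costs. Exchanging the regions exchanges $(u,p,\mathbf x)$ with $(v,q,\mathbf z)$, so every statement about the left region has a right version.

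A mechanism $f$ maps profiles $(\mathbf x,\mathbf z)$ to pathways. It is

- *strategyproof* if no agent lowers their cost by misreporting within their region;
- *group strategyproof* if no coalition can misreport in this way so that all members strictly gain;
- *anonymous* if it is invariant under permutations within each region;
- *unanimous* if $f(c\mathbf 1,d\mathbf 1)=(c,d)$ for all $c,d$;
- *efficient* if no pathway is strictly better than its output for all agents;
- *range-respecting* if always $x_{\min}\le u\le x_{\max}$ and $z_{\min}\le v\le z_{\max}$.

A range-respecting mechanism is unanimous. It is also efficient: the agents at $x_{\max},z_{\max},x_{\min}$ all gain only if $p$ and $q$ rise while $s$ falls, which contradicts (1). A unanimous group strategyproof mechanism is efficient too, since the grand coalition can obtain any pathway.

We write $\mathbf x\wedge c$ and $\mathbf x\vee c$ for the coordinatewise minimum and maximum with $c$.

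## 3 Characterizing Strategyproof Mechanisms

### 3.1 Coupled Medians

A function has *slopes in $[-1,\rho]$* if all its difference quotients lie in that interval.

**Definition 1.** A *phantom system* consists of functions $\alpha_I:[0,B)\to[0,A]$ and $\beta_J:[0,A)\to[0,B]$, indexed by the nonempty sets $I\subseteq N_1$ and $J\subseteq N_2$. The functions have slopes in $[-1,\rho]$, are nondecreasing in the index set, and satisfy $\alpha_{N_1}\equiv A$ and $\beta_{N_2}\equiv B$. Put
$$h_{\mathbf x}(v)=\max_I\min\Big\{\alpha_I(v),\min_{i\in I}x_i\Big\},\qquad g_{\mathbf z}(u)=\max_J\min\Big\{\beta_J(u),\min_{j\in J}z_j\Big\}.\tag{3}$$
The *median equations* of the system are
$$u=h_{\mathbf x}(v),\qquad v=g_{\mathbf z}(u).\tag{4}$$
The system is *regular* if (4) has exactly one solution at every profile.

If $\alpha_I$ depends only on $|I|$, then $h_{\mathbf x}(v)=\operatorname{med}(\mathbf x,\alpha_1(v),\dots,\alpha_{n_1-1}(v))$. Constant functions give the usual generalized medians.

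Both $h_{\mathbf x}$ and $g_{\mathbf z}$ have slopes in $[-1,\rho]$ and take values between the extreme reports of their region. Hence (4) always has a solution, by the intermediate value theorem. The slope condition on $g_{\mathbf z}$ says exactly that
$$P_{\mathbf z}(c)=p(c,g_{\mathbf z}(c))\quad\text{and}\quad S_{\mathbf z}(c)=s(c,g_{\mathbf z}(c))\tag{5}$$
are nondecreasing in $c$.

**Proposition 1.** *Extend the phantoms continuously to closed intervals. If each pair of curves $u=\alpha_I(v)$, $v=\beta_J(u)$ meets only once in $[0,A]\times[0,B]$, then the system is regular.*

*Proof.* Let $(u,v)$ solve (4), and put $\varphi=h_{\mathbf x}\circ g_{\mathbf z}$. For $c$ near $u$, the value $\varphi(c)$ is either $u$ or $\alpha_I(\beta_J(c))$ for a pair of curves through $(u,v)$. Such a composition is a continuous self-map of $[0,A]$ whose only fixed point is $u$. So $\varphi(c)-c$ has the sign of $u-c$ near $u$. A continuous function that behaves this way at each zero has at most one zero. ∎

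**Mechanism 1 (CoupledMedian).** Fix a regular phantom system. Given a profile, return the solution of (4).

**Theorem 1.** *CoupledMedian is continuous, range-respecting and group strategyproof.*

*Proof.* The solution lies between the extreme reports. A limit of solutions is a solution at the limiting profile, so uniqueness gives continuity. For group strategyproofness we use two properties.

*Invariance.* By (3), raising a report $x_i>u$ or lowering a report $x_i<u$ does not change the solution.

*Monotonicity.* If $\mathbf x'\ge\mathbf x$, then $h_{\mathbf x'}(g_{\mathbf z}(u))\ge u$. So the unique fixed point of $h_{\mathbf x'}\circ g_{\mathbf z}$ is at least $u$. By (5), $p$ and $s$ are nondecreasing in $\mathbf x$. Likewise, $q$ and $s$ are nondecreasing in $\mathbf z$.

Suppose that all members of a coalition gain. Primes denote the false profile and its outcome.

**Case 1: $s'\ge s$.** By (2), every member has $x_i>u$ or $z_j>v$. By invariance, the coordinatewise maximum of the two profiles has outcome $(u,v)$. Monotonicity gives $s'\le s$, so $s'=s$. By (1), at most one of $p,q$ rises. Hence all members lie in one region, say the left. Monotonicity now gives $p'\le p$, a contradiction.

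**Case 2: $s'<s$.** By (1) and symmetry, assume $q'<q$. Every right member then has $z_j<v$.

If $p'\le p$, every left member has $x_i<u$. The coordinatewise minimum of the two profiles then has outcome $(u,v)$, which gives $s'\ge s$, a contradiction.

If $p'>p$, let $\mathbf w=\mathbf z\wedge\mathbf z'$. We have $v=g_{\mathbf w}(u)$ and $v'\ge g_{\mathbf w}(u')$. Therefore
$$P_{\mathbf w}(u')\ge p'>p=P_{\mathbf w}(u),\qquad S_{\mathbf w}(u')\le s'<s=S_{\mathbf w}(u).$$
This is impossible, because both functions are nondecreasing. ∎

**Example 1.** Let $n_1\ge2$. Take $\beta_J\equiv B$ for all $J$, and $\alpha_I(v)=\min(v,A)$ for $I\ne N_1$. The unique solution is $v=z_{\max}$ and $u=\operatorname{med}(x_{\min},x_{\max},z_{\max})$. This is the rule from the introduction, and it refutes [4, Corollary 1].

### 3.2 The Converse

**Theorem 2.** *Let $f$ be unanimous, efficient and strategyproof.*

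1. *There is a unique phantom system such that $f(\mathbf x,d\mathbf 1)=(h_{\mathbf x}(d),d)$ and $f(c\mathbf 1,\mathbf z)=(c,g_{\mathbf z}(c))$ for all $\mathbf x,\mathbf z,c,d$.*
2. *At every profile, $f(\mathbf x,\mathbf z)$ has the same length as some solution of (4).*
3. *If $f$ is group strategyproof, or its length is continuous in the reports, or its system is regular, then $f(\mathbf x,\mathbf z)$ solves (4) at every profile.*

By Theorems 1 and 2, each regular system belongs to exactly one unanimous, efficient, strategyproof mechanism, namely its CoupledMedian.

The difficulty is that an agent who moves toward their endpoint may change the outcome. Such a move is only guaranteed to preserve one of $p,q,s$.

**Lemma 1.** *Let $f$ be strategyproof and $f(\mathbf x,\mathbf z)=(u,v)$.*

*(a) Agents with a common location cannot lower their cost by a joint misreport.*

*(b) Let a left agent change their report from $x$ to $x'$. If $u\le x'<x$, then $p'=p$ and $u'\le x'$. If $x<x'\le u$, then $s'=s$ and $u'\ge x'$.*

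*(c) If $c\ge u$, replacing $\mathbf x$ by $\mathbf x\wedge c$ preserves $p$. If $c\le u$, replacing $\mathbf x$ by $\mathbf x\vee c$ preserves $s$.*

*Proof.* For (a), change the reports one at a time. No step lowers the common cost.

For (b), let $u\le x'<x$. Strategyproofness at $x'$ gives $\max(x'-p',s'-x')\le x'-p$. Thus $p'\ge p$ and $s'-x<x-p$. Strategyproofness at $x$ then forces $x-p'\ge x-p$, so $p'=p$. Now $s'-x'\le x'-p'$, which says $u'\le x'$. The other half follows by the reflection $(x,p,s)\mapsto(-x,-s,-p)$, which preserves the left cost in (2).

Part (c) follows by repeating (b). ∎

For the rest of this section, $f$ is as in Theorem 2.

**Lemma 2.** *The mechanism $f$ is range-respecting. Define $h$ and $g$ by the identities in Theorem 2(1). They have slopes in $[-1,\rho]$, and every outcome $f(\mathbf x,\mathbf z)=(u,v)$ satisfies*
$$u\ge h_{\mathbf x}(v),\qquad v\ge g_{\mathbf z}(u).\tag{6}$$

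*Proof.* If $u>x_{\max}$, lowering $u$ to $x_{\max}$ helps everyone. So $u\le x_{\max}$, and likewise $v\le z_{\max}$.

Let $f(c\mathbf 1,\mathbf z)=(u,v)$. Right agents who are all at $v$ obtain $(c,v)$ truthfully and $(u,v)$ by reporting $\mathbf z$. Lemma 1(a) gives $u\ge c$, so $u=c$. Hence $g$ is well defined, and so is $h$. The same deviation at an arbitrary profile gives (6).

Suppose $h_{\mathbf x}(v)<x_{\min}$. At the profile $(\mathbf x,v\mathbf 1)$, replace $\mathbf x$ by $\mathbf x\wedge x_{\min}$. This preserves $p$ by Lemma 1(c), but it raises $p$ by unanimity. Thus $u\ge h_{\mathbf x}(v)\ge x_{\min}$, and likewise $v\ge z_{\min}$.

Define $P_{\mathbf z},S_{\mathbf z}$ by (5). The common left cost at $(c\mathbf 1,\mathbf z)$ is $c-P_{\mathbf z}(c)=S_{\mathbf z}(c)-c$. The cost of a fixed pathway is $1$-Lipschitz in the agent's location, so by Lemma 1(a) this common cost is $1$-Lipschitz in $c$. Hence $P_{\mathbf z}$ and $S_{\mathbf z}$ are nondecreasing, which is the slope condition. ∎

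**Lemma 3.** *For every profile and every $c\in[0,A)$,*
$$p(f(\mathbf x\wedge c,\mathbf z))=\min\{p(f(\mathbf x,\mathbf z)),P_{\mathbf z}(c)\},$$
$$s(f(\mathbf x\vee c,\mathbf z))=\max\{s(f(\mathbf x,\mathbf z)),S_{\mathbf z}(c)\}.$$

*Proof.* Let $\pi(c)$ and $u(c)$ be the values of $p$ and $u$ at $f(\mathbf x\wedge c,\mathbf z)$, and let $p_0=\pi(x_{\max})$. Since $u(c)\le c$, (6) gives $\pi(c)\le P_{\mathbf z}(u(c))\le P_{\mathbf z}(c)$.

Let $c<c'\le x_{\max}$, with no report in $(c,c')$. The two clipped profiles differ by moving one group from $c$ to $c'$. Applying Lemma 1(a) in both directions gives
$$0\le\pi(c')-\pi(c)\le2(c'-c).$$
So $\pi$ is continuous and nondecreasing, and $\pi\le\min(p_0,P_{\mathbf z})$.

Suppose $\pi(c)<\ell<\min(p_0,P_{\mathbf z}(c))$. Let $c'>c$ be the least point with $\pi(c')=\ell$.

- If $u(c')=c'$, raise all left reports to $c'$. This preserves both $s$ and $u$, so $\pi(c')=P_{\mathbf z}(c')>\ell$.
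- If $u(c')<c'$, Lemma 1(c) gives $\pi=\ell$ on $[u(c'),c']$, so $c'$ is not least.

Both cases are contradictory, which proves the first identity. The second follows by the reflected argument, starting from $u\ge c$ and $s\ge S_{\mathbf z}(u)\ge S_{\mathbf z}(c)$ at $f(\mathbf x\vee c,\mathbf z)$. ∎

Taking $c=x_{\max}$ in the second identity gives
$$t(f(\mathbf x,\mathbf z))\le x_{\max}+g_{\mathbf z}(x_{\max}).\tag{7}$$
Taking $\mathbf z=d\mathbf 1$ in both identities gives
$$h_{\mathbf x\wedge c}(d)=h_{\mathbf x}(d)\wedge c,\qquad h_{\mathbf x\vee c}(d)=h_{\mathbf x}(d)\vee c.\tag{8}$$

**Lemma 4.** *The functions $h,g$ have the form (3) for a unique phantom system.*

*Proof.* Fix $d$. We first show that $h_{\mathbf x}(d)$ is nondecreasing in $\mathbf x$. Suppose raising a report from $x$ to $x'$ lowers it from $u$ to $u'$. The cost difference
$$D(\xi)=|\xi-u|-|\xi-u'|-k(u-u')$$
is nonincreasing and has one zero. Strategyproofness requires $D(x)\le0\le D(x')$, which is impossible.

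Let $c\mathbf 1_I$ equal $c$ on $I$ and $0$ elsewhere, and define $\alpha_I(d)=\sup_{c<A}h_{c\mathbf 1_I}(d)$. These functions satisfy Definition 1, by Lemma 2, monotonicity and unanimity. By (8),
$$h_{c\mathbf 1_I}(d)=\min(c,\alpha_I(d)).$$
Formula (3) implies the same identity, so no other choice of $\alpha_I$ is possible. Monotonicity shows that $h_{\mathbf x}(d)$ is at least the right-hand side of (3).

For the reverse inequality, let $c=h_{\mathbf x}(d)>0$ and $I=\{i:x_i\ge c\}$. Choose $c'\in[0,c)$ at least as large as every report outside $I$. Then $(\mathbf x\wedge c)\vee c'=(c\mathbf 1_I)\vee c'$. By (8), $h_{c\mathbf 1_I}(d)=c$, so the term of (3) indexed by $I$ is at least $c$. The argument for $g$ is symmetric. ∎

The next lemma is the key step, and it uses $k>0$. In particular, it shows that the inequalities in (6) cannot both be strict.

**Lemma 5.** *Let $t=t(f(\mathbf x,\mathbf z))$. No pathway $(c,d)$ satisfies $c+d\le t$, $c>h_{\mathbf x}(d)$ and $d>g_{\mathbf z}(c)$.*

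*Proof.* Suppose one does. After lowering $c$ slightly, we may assume $c+d<t$. Put $\mathbf x'=\mathbf x\vee c$ and $\mathbf z'=\mathbf z\vee d$. By Lemma 3 and (8),
$$t(f(\mathbf x',\mathbf z))=\max\{t,\ c+g_{\mathbf z}(c)\}=t,$$
$$t(f(\mathbf x',\mathbf z'))=\max\{t,\ h_{\mathbf x'}(d)+d\}=\max\{t,\ c+d\}=t.$$
By (1), $p+q$ is larger at $f(\mathbf x',\mathbf z')$ than at $(c,d)$. By symmetry, assume that $p$ is larger.

Choose $c'>c$ so close to $c$ that $g_{\mathbf z}(c')<d$ and $p(c',d)<p(f(\mathbf x',\mathbf z'))$. Then $g_{\mathbf z'}(c')=d$. For $\mathbf x''=\mathbf x'\wedge c'$, Lemma 3 gives
$$p(f(\mathbf x'',\mathbf z'))=p(c',d).$$
This outcome has $u\le c'$ and $v\ge d$, so it equals $(c',d)$.

Now replace $\mathbf z'$ by $\mathbf z'\wedge d=d\mathbf 1$. By Lemma 1(c), $q$ does not change. By (8), the new outcome is $(h_{\mathbf x''}(d),d)=(c,d)$. But $q(c,d)>q(c',d)$, a contradiction. ∎

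*Proof of Theorem 2.* Part 1 is Lemma 4. For the other parts, suppose that the outcome $(u,v)$ does not solve (4). By (6) and symmetry, assume $v>g_{\mathbf z}(u)$. Put $t=u+v$.

By (7), there is a least $u^*>u$ with $u^*+g_{\mathbf z}(u^*)=t$. For $c\in[u,u^*)$ we have $t-c>g_{\mathbf z}(c)$. The slope bound and (6) give
$$h_{\mathbf x}(t-c)\le h_{\mathbf x}(v)+(c-u)\le c.$$
Lemma 5 rules out $h_{\mathbf x}(t-c)<c$. By continuity,
$$h_{\mathbf x}(t-c)=c\qquad\text{for all }c\in[u,u^*].\tag{9}$$
Hence $(u^*,t-u^*)$ solves (4), which proves part 2. For part 3, we derive a contradiction under each hypothesis.

**Case 1: $f$ is group strategyproof.** If all left agents report $u$, the outcome becomes $(u,g_{\mathbf z}(u))$, and each of them gains.

**Case 2: the length is continuous.** We have $p(u,v)<P_{\mathbf z}(u)$. By Lemma 3, $f(\mathbf x\wedge c,\mathbf z)$ has $p=p(u,v)$ for every $c\in[u,x_{\max}]$. Its coordinate sum is $t$ at $c=x_{\max}$, and by (7) it is smaller than $t$ at $c=u$. So for every small $\eta>0$, some such $c$ gives the sum $t-\eta$, and thus the outcome
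$$(u',v')=\Big(u-\tfrac{1-k}{2}\eta,\ v-\tfrac{1+k}{2}\eta\Big).$$
For small $\eta$, (9) gives $h_{\mathbf x}(v')>u$. Then $h_{\mathbf x\wedge c}(v')\ge u>u'$ by (8), contrary to (6).

**Case 3: the system is regular.** The unique solution is continuous by Theorem 1. By part 2, the length of $f$ is continuous, and Case 2 applies. ∎

## 4 Limits of the Characterization

When (4) has several solutions, one might hope to describe the choice among them by a few more phantoms. We show that this is impossible. By (2), an agent with $x_i\le u$ is indifferent to sliding a pathway of fixed length, as long as $u$ stays at least $x_i$. Such agents can therefore be trusted to choose its position.

**Mechanism 2 (Slide).** Let $\delta=\min(A,B)/4$. Fix any function $F:[0,\delta]^{n}\to[\delta,3\delta]$ that is nondecreasing in the left coordinates and nonincreasing in the right coordinates. Given a profile, put
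$$w=F(\mathbf x\wedge\delta,\mathbf z\wedge\delta),\qquad t=\operatorname{med}(x_{\min}+z_{\min},\ 4\delta,\ x_{\max}+z_{\max}).$$
Return $(u,t-u)$, where $u$ is the point closest to $w$ in
$$\big[\max(x_{\min},t-z_{\max}),\ \min(x_{\max},t-z_{\min})\big].\tag{10}$$

**Lemma 6.** *Slide is range-respecting and group strategyproof. Its phantom system does not depend on $F$.*

*Proof.* The interval (10) describes exactly the range-respecting pathways with sum $t$. The output is $(x_{\max},z_{\max})$ if $t<4\delta$, and $(x_{\min},z_{\min})$ if $t>4\delta$. If either region reports a single point, then (10) is a single point, so the phantom system is independent of $F$. Exchanging the regions replaces $F$ by $4\delta-F$, so we may argue by symmetry.

Suppose that all members of a coalition gain.

**Case 1: $t'<t$.** Assume $u'-u\le v'-v$. Then $u'<u$ and $p'-p\le2k(u'-u)<0$. So no left agent with $x_i\ge u$ is a member. If $t'<4\delta$, then $u'=x'_{\max}\ge u$. Otherwise $t>4\delta$ and $u=x_{\min}$, so all left agents are truthful and again $u'\ge u$. Both contradict $u'<u$.

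**Case 2: $t'>t$.** Assume $u'>u$. No left agent with $x_i\le u$ is a member. If $t'>4\delta$, then $u'=x'_{\min}\le u$. Otherwise $t<4\delta$ and $u=x_{\max}$, so all left agents are truthful and again $u'\le u$. Both contradict $u'>u$.

**Case 3: $t'=t$.** Assume $u'>u$. All members are then left agents with $x_i>u$. Thus $x_{\max}>u$ and $t-z_{\min}\ge u'>u$. So $u$ is not the upper end of (10), and $\delta\le w\le u$. The members' clipped reports already equal $\delta$, which gives $w'\le w\le u$. The agent at $x_{\min}$ is truthful, so the lower end of (10) remains at most $u$. Hence $u'\le u$, a contradiction. ∎

**Theorem 3.** *Let $n_1,n_2\ge2$ and $0<\varepsilon\le\delta/2$, and put*
$$\gamma=\frac{(\delta/(2n))^{n-2}}{(n_1-1)!\,(n_2-1)!}.$$
*There are at least $2^{\gamma\varepsilon^{-(n-2)}}$ mechanisms with the same phantom system, any two of which differ by $\varepsilon$ at some profile. Each is anonymous, unanimous, efficient, group strategyproof and $3$-Lipschitz in the maximum norm.*

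*Proof.* Suppose that one agent in each region reports $3\delta$ and all others report at most $\delta$. Then $t=4\delta$ and (10) contains $[\delta,3\delta]$, so Slide returns $u=w$.

We apply the standard packing of Lipschitz functions [9]. Take the grid in $[0,\delta]^n$ whose coordinates have the form $\delta-2n\varepsilon j$, for integers $j\ge0$. Keep the points whose largest coordinate in each region is $\delta$. They form at least $\gamma\varepsilon^{-(n-2)}$ orbits under permutations within the regions. For any union $W$ of these orbits, define
$$F_W(\boldsymbol\xi,\boldsymbol\zeta)=2\delta+\frac{\sum_i\xi_i-\sum_j\zeta_j}{2n}+\max\Big\{0,\ \varepsilon-\frac{\operatorname{dist}_\infty((\boldsymbol\xi,\boldsymbol\zeta),W)}{2n}\Big\}.$$
The last term is $0$ if $W$ is empty. It is $\frac1{2n}$-Lipschitz, so $F_W$ has the required monotonicity. Also, $F_W$ is symmetric within each region, is $1$-Lipschitz, and takes values in $[\delta,3\delta]$. The ends of (10) are $3$-Lipschitz, so $u$ is too, and by symmetry so is $v$.

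The last term equals $\varepsilon$ on $W$ and $0$ at all other grid points. Given $W\ne W'$, choose a point in exactly one of them, and raise one coordinate in each region from $\delta$ to $3\delta$. At this profile the two mechanisms differ by $\varepsilon$. Lemma 6 gives the remaining properties. ∎

Thus any encoding that specifies these mechanisms with error below $\varepsilon/2$ needs $\Omega(\varepsilon^{-(n-2)})$ bits for fixed $n$. A generalized median needs $O(\log(1/\varepsilon))$ bits, and a phantom system needs $O(1/\varepsilon)$.

**Remark 1.** With $W=\emptyset$, a left agent who moves within $[0,\delta)$ at the profiles above changes the outcome without crossing $u$. This refutes [4, Corollary 2]. The proof of the computer-assisted lower bound [4, Proposition 1] uses that corollary. We make no claim about whether that bound is true.

The second limit concerns the hypotheses of Theorem 2(3). The proof is in Appendix A.

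**Theorem 4.** *For $n_1=n_2=2$, there is an anonymous, unanimous, efficient, strategyproof mechanism whose output violates its median equations at some profile. In particular, it is not group strategyproof.*

## 5 Maximum Cost with Private Regions

Chan et al. [4] remark that their mechanisms stay strategyproof when agents can misreport their region. In this section, a mechanism is defined on all profiles of $n$ agents that occupy both regions. It is *fully strategyproof* if no agent gains by any misreport that leaves both regions occupied. Unanimity is required for every division of the agents between the regions.

The mechanism TwoExtreme of [4] returns $(x_{\max},z_{\max})$.

**Theorem 5.** *TwoExtreme is the only unanimous, fully strategyproof mechanism.*

*Proof.* TwoExtreme is strategyproof by Theorem 1. Suppose a left agent reports a right location. Then $v$ does not fall, and $u$ changes only if the agent was at $u$, in which case it falls. Neither change helps the agent. So TwoExtreme is fully strategyproof.

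Let $f$ be unanimous and fully strategyproof. Call an agent *outer* if their report is below the largest report in their region. We use induction on the number $\ell$ of outer agents. The case $\ell=0$ is unanimity.

Let $\ell\ge1$, and let stars denote values at the pathway $(x_{\max},z_{\max})$. By symmetry, take an outer agent $i$ on the left. By induction, $i$ obtains this pathway both by reporting $x_{\max}$ on the left and by reporting $z_{\max}$ on the right. Strategyproofness at $x_i$ gives $s\le s^*$.

**Step 1: $s=s^*$.** Suppose $s<s^*$. Let $(u(c),v(c))$ be the outcome when $i$ reports $c\in[0,x_{\max}]$ on the left. An agent at $0$ has cost $s$, so $s(0)\le s(c)$ for all $c$. In particular, $s(0)<s^*$.

The truthful cost of $i$ is $1$-Lipschitz in $c$, by strategyproofness. Adding $c$ to it shows that
$$\sigma(c)=\max\{2c-p(c),\ s(c)\}$$
is continuous. We have $\sigma(0)=s(0)$ and $\sigma(x_{\max})=s^*$. Let $c<x_{\max}$ be the largest point with $\sigma(c)=s(0)$. Then $s(c)=\sigma(c)$, so $u(c)\ge c$. If $u(c)>c$, Lemma 1(b) would keep $\sigma$ constant slightly beyond $c$. Therefore $u(c)=c$.

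If $i$ were truly at $z_{\max}$ on the right, reporting $c$ on the left could not help. So
$$\max\{z_{\max}-q(c),\ s(c)-z_{\max}\}\ge z_{\max}-q^*=s^*-z_{\max}.$$
Since $s(c)<s^*$, we get $q(c)\le q^*$. By (1), $v(c)<z_{\max}$.

Now lower to $c$ every left report above $c$. This preserves $p$, by Lemma 1(c). The new profile has fewer outer agents, so its outcome is $(c,z_{\max})$. But $p(c,z_{\max})<p(c,v(c))$, a contradiction.

**Step 2: the outcome is $(x_{\max},z_{\max})$.** Step 1 and induction give $u+v=x_{\max}+z_{\max}$ at every profile with at most $\ell$ outer agents. If the outcome is not $(x_{\max},z_{\max})$, assume by symmetry that $v>z_{\max}$. Replacing $\mathbf z$ by $v\mathbf 1$ preserves the sum of the endpoints, by Lemma 1(c). The new profile has at most $\ell$ outer agents, so its sum is $x_{\max}+v$, which is larger. This is a contradiction. ∎

**Corollary 1.** *For $n\ge3$ and every obstacle position, every unanimous, fully strategyproof mechanism has maximum-cost approximation ratio at least*
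$$\frac{2-2(1-k)L}{1+k-(1-k)L}.$$
*This matches the upper bound for TwoExtreme in [4, Theorem 4].*

*Proof.* Place two left agents at $0$ and $x$, and all other agents at $z$ on the right. By Theorem 5, the agent at $0$ pays $k+(1-k)(x+z)$. Under the pathway $(x/2,z/2)$, every agent pays $k+(1-k)(x+z)/2$. Let $x+z\to1-L$. ∎

## 6 Conclusion

For unanimous and efficient mechanisms, strategyproofness does force a median structure, but the phantoms of each endpoint may move with the other endpoint. Regular phantom systems determine their mechanisms. For the other systems we give necessary conditions only, and Theorem 3 bounds from below the size of any complete description. We have not treated $k=0$, mechanisms that are not unanimous, or randomized mechanisms.

## Appendix A: Proof of Theorem 4

Write the sorted reports as $x_1\le x_2$ and $z_1\le z_2$, and let $r^+=\max(r,0)$. Choose $\theta>0$ with $\rho\theta<\min(A,B)$, and put $T=(1+\rho)\theta$. Define
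$$m=\max\Big\{\frac{x_1}{\rho},\ z_1,\ \theta-\frac{(z_2-\theta)^+}{\rho-1}\Big\},\qquad 
\phi=\begin{cases}\min(x_2/\rho,\ m)&\text{if }x_2<\rho\theta,\\ \theta+(\rho-1)(\theta-m)^+&\text{if }x_2\ge\rho\theta.\end{cases}$$
The mechanism returns
$$v=\operatorname{med}(z_1,z_2,\phi),\qquad u=h_{\mathbf x}(v)=\operatorname{med}\big(x_1,x_2,\min(\rho v,T-v)\big).$$

It is anonymous and range-respecting. Setting $x_1=x_2=c$ gives
$$g_{\mathbf z}(c)=\operatorname{med}\big(z_1,z_2,\min(c/\rho,\theta)\big).$$
Both $h_{\mathbf x}$ and $g_{\mathbf z}$ have slopes in $[-1,\rho]$. At $\mathbf x=\mathbf z=(0,\rho\theta)$ the output is $(\theta,\rho\theta)$, while $g_{\mathbf z}(\theta)=\theta/\rho$. So (4) fails. It remains to prove strategyproofness.

**Left agents.** Fix $\mathbf z$. For a constant $c_0$, let $M(c_0)$ be the rule that returns $(c,g_{\mathbf z}(c))$, where $c=\operatorname{med}(x_1,x_2,c_0)$. No left agent can manipulate this rule, because $P_{\mathbf z}$ and $S_{\mathbf z}$ are nondecreasing.

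*Case 1: $z_1\ge\theta$.* Then $\phi\le\theta$ and $v=z_1$. The mechanism is $M(T-z_1)$.

*Case 2: $z_2\le\theta$.* Then $\phi=\min(x_2/\rho,\theta)$. If $x_2\le\rho z_2$, the output is $(x_2,g_{\mathbf z}(x_2))$. Otherwise it is $(\max(x_1,\rho z_2),z_2)$. The mechanism is $M(\rho z_2)$.

*Case 3: $z_1<\theta<z_2$.* Put
$$c_0=\rho\max\Big\{z_1,\ \theta-\frac{z_2-\theta}{\rho-1}\Big\}<\rho\theta,\qquad c=\operatorname{med}(x_1,x_2,c_0).$$
If $x_2<\rho\theta$ or $x_1\ge\rho\theta$, then $\phi=\min(c/\rho,\theta)$, and the output agrees with $M(c_0)$.

If $x_1<\rho\theta\le x_2$, then $c=\rho m$, and the output is
$$(u,v)=\big(\theta+(\rho-1)m,\ \rho\theta-(\rho-1)m\big).$$
It has $p=P_{\mathbf z}(c)$ and $s=S_{\mathbf z}(\rho\theta)\ge S_{\mathbf z}(c)$.

Thus no outcome is better for a left agent than the corresponding outcome of $M(c_0)$. Truthful costs agree with those under $M(c_0)$, except for the agent at $x_1$ when $x_1<\rho\theta\le x_2$. That agent pays $S_{\mathbf z}(\rho\theta)-x_1$. Each of their reports gives $s\ge S_{\mathbf z}(\rho\theta)$, so they cannot gain either.

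**Right agents.** Fix $\mathbf x$. All outcomes lie on the curve $u=h_{\mathbf x}(v)$, along which $q$ and $s$ are nondecreasing in $v$. An agent at $v$ already has a best point of this curve. It suffices to show that an agent at $z_2>v$ cannot raise $q$, and that an agent at $z_1<v$ cannot lower $s$.

A report that passes the other right agent cannot move $v$ in the desired direction, so we consider only reports that keep the order. For the agent at $z_2>v$, we have $v=\max(z_1,\phi)$ and $v'\le\max(z_1,\phi')$. For the agent at $z_1<v$, we have $v=\min(z_2,\phi)$ and $v'\ge\min(z_2,\phi')$.

*Case 1: $x_2<\rho\theta$.* Both $\phi$ and $\phi'$ lie in $[x_1/\rho,x_2/\rho]$. There the curve is $u=\rho v$, so $q=0$. Hence the agent at $z_2$ cannot raise $q$.

For the agent at $z_1<v$, we have $m\ge\phi>z_1$. Their report does not attain the maximum defining $m$, so they cannot lower $m$ or $\phi$.

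*Case 2: $x_2\ge\rho\theta$.* Both $\phi$ and $\phi'$ lie in $[\theta,\ \theta+(\rho-1)(\theta-x_1/\rho)^+]$. Either this interval is a point, or the curve on it is $u=T-v$. So $s$ is constant there, and the agent at $z_1$ cannot lower $s$.

Finally, $\phi=\min\{\max(z_2,\theta),\phi_0\}$, where
$$\phi_0=\theta+(\rho-1)\big(\theta-\max(x_1/\rho,z_1)\big)^+$$
does not depend on $z_2$. For the agent at $z_2>v$, we have $\phi<z_2$. Hence $\phi=\phi_0\ge\phi'$, and this agent cannot raise $q$. ∎
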